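# Exact Error of the Product of Two BIBD Gradient Codes, up to an Asymptotically Sharp Straggler Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sakorikar and Wang introduced Kronecker products of gradient codes. For the product of two balanced incomplete block design (BIBD) codes, they proved upper and lower bounds on the worst-case squared error that do not match. We determine this error exactly whenever the fraction of stragglers is at most $\max\{1/9,\ 1/2-c_0/\sqrt n\}$, where $n$ is the number of workers in the smaller factor and $c_0$ is an absolute constant. In this range, every worst-case set of non-stragglers forms a staircase in the grid of workers. If the factors also have the same number of workers and the same redundancy, a rectangle with one partial line is a worst case. The threshold $1/2$ is asymptotically sharp: for certain products of projective planes, a straggler fraction below $1/2+5/(2\sqrt n)$ allows an attack that beats every staircase. The proofs express the decoding error through the conductance of an electrical network.

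## I. Introduction

Gradient coding assigns training data redundantly, so that a distributed gradient computation can proceed without its slowest workers, the *stragglers* [2]. The redundancy needed for exact recovery grows with the number of stragglers. Approximate gradient codes accept a small error and use much less redundancy [3], [4].

The error of such a code under adversarial straggling is seldom known exactly, and choosing the worst stragglers is NP-hard in general [4]. The BIBD codes of Kadhe, Koyluoglu and Ramchandran [5] are an exception, because their error depends only on how many workers straggle. To obtain more parameter choices, Sakorikar and Wang [1] proposed Soft BIBD codes and Kronecker products. They computed the error of a fractional repetition code multiplied by another such code or by a BIBD code. For two BIBD factors, they gave an upper bound from constant decoding vectors and a lower bound from rectangular sets of non-stragglers.

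Later work has supplied further probabilistic constructions [6] and communication-efficient codes [7]; see also the survey [8]. The only improvement we know for the product of two BIBD codes comes from the general spectral argument of Raviv et al. [3]. It is tight at certain multiples of a factor's size, but elsewhere it can be off by an unbounded factor.

This leaves the following question: *Which stragglers do the most harm to a product of two BIBD codes, and what error do they cause?*

The workers of the product form a grid. We show that the worst non-stragglers form a staircase in this grid, provided that at most a fraction $\max\{1/9,\ 1/2-c_0/\sqrt n\}$ of the workers straggle. This gives an exact formula (Theorem 1), which has a closed form for factors of equal size and redundancy (Theorem 2). Within this range, the formula is therefore the limit to which the bounds of [1] can be improved. We then construct products for which staircases are no longer the worst case at a straggler fraction of $1/2+O(1/\sqrt n)$ (Theorem 3). For any number of stragglers, a quasi-polynomial list of patterns contains a worst case (Theorem 4).

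Electrical networks were used by Tjur [9] to study statistical block designs. Staircases are familiar extremal shapes for sums of squared degrees [10] and for the largest eigenvalue of a bipartite graph [11]. The argument in [11] rearranges edges according to a positive eigenvector. Here the optimal decoding vector can have negative entries, and the corresponding rearrangement yields only a *band*. Our main task is to decide when this band must be a staircase.

## II. Problem Formulation

We write $I$ for an identity matrix, $J$ for an all-one matrix, $\mathbf 1$ for an all-one vector, and $[m]=\{1,\dots,m\}$.

### A. Gradient Coding

A gradient code with $k$ data pieces is a binary matrix $G$ with $k$ rows and one column per worker. For a set $U$ of non-stragglers, let $G_U$ consist of the columns in $U$, and put
$$\operatorname{err}_U(G)=\frac1k\min_{\mathbf v}\|G_U\mathbf v-\mathbf 1\|_2^2 .$$
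The normalized worst-case squared error $\operatorname{err}(G,s)$ is the maximum of $\operatorname{err}_U(G)$ over all $U$ that omit $s$ workers.

As in [1], an $(n,k,l,r,\lambda)$-BIBD code is a $k\times n$ code with column sums $l$ and row sums $r$, in which any two columns have inner product $\lambda$. We exclude trivial codes by assuming $2\le r<n$. A projective plane of order $q$ gives $n=k=q^2+q+1$, $l=r=q+1$ and $\lambda=1$.

### B. Product Gradient Codes

Let $G_t$ be an $(n_t,k_t,l_t,r_t,\lambda_t)$-BIBD code for $t=1,2$. From now on, $G=G_1\otimes G_2$ and $n=\min\{n_1,n_2\}$. We identify the workers with the cells of $[n_1]\times[n_2]$, and the words *row* and *column* refer to this grid. For $0\le s<n_1n_2$, let
$$u=n_1n_2-s,\qquad \delta=\frac{s}{n_1n_2}.$$
A *pattern* is a set of $u$ non-stragglers. It is *worst-case* if it attains $\operatorname{err}(G,s)$.

Double counting gives $k_tr_t=n_tl_t$ and $l_t(r_t-1)=\lambda_t(n_t-1)$. Define
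$$\omega_t=\frac{l_t-\lambda_t}{\lambda_t}=\frac{n_t-r_t}{r_t-1},\qquad \rho_t=\frac{\omega_t}{n_t+\omega_t},\qquad \Gamma=\prod_{t=1}^2\frac{l_t^2}{k_t\lambda_t}=\prod_{t=1}^2\Big(1+\frac{\omega_t}{n_t}\Big).$$
Then $0<\omega_t\le n_t$, so $\rho_t\le1/2$. Finally, let
$$\varphi_t(i)=\frac{i}{i+\omega_t},\qquad w_t(i)=\varphi_t(i)-\varphi_t(i-1)=\frac{\omega_t}{(i+\omega_t)(i-1+\omega_t)} .$$

### C. Existing Bounds

Put $E_\rho(\delta)=\rho\delta/(1-\delta+\rho\delta)$. In our notation, [1, Theorem 5] states that
$$\operatorname{err}(G,s)\le E_{\rho_1+\rho_2-\rho_1\rho_2}(\delta).\tag{1}$$
The spectral argument of [3], with the constant decoding vector scaled optimally, gives
$$\operatorname{err}(G,s)\le E_{\max\{\rho_1,\rho_2\}}(\delta).\tag{2}$$
If $\rho_1\ge\rho_2$ and $n_2$ divides $s$, straggling whole rows attains (2). Appendix A includes both derivations.

The lower bound of [1, Theorem 6] is the error of a rectangle:
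$$\operatorname{err}(G,s)\ge1-\Gamma\varphi_1(a)\varphi_2(b)\qquad\text{if }u=ab,\ a\le n_1,\ b\le n_2.\tag{3}$$
Here we read the term $l_i+\lambda_i$ printed in that theorem as $l_i-\lambda_i$, which is what its proof gives. The bound is unavailable when $u$ has no such factorization.

## III. Exact Error of Product Gradient Codes

**Definition 1.** A pattern is a *staircase* if, after permuting rows and columns, it equals $\{(i,j):j\le\mu_i\}$ for some integers $n_2\ge\mu_1\ge\dots\ge\mu_{n_1}\ge0$. Let
$$W^*(u)=\min_{\mu}\ \sum_{i=1}^{n_1}w_1(i)\,\varphi_2(\mu_i),$$
where the minimum is over all such sequences with sum $u$.

Dynamic programming over the row index, the row length and the number of cells used computes $W^*(u)$ in $O(n_1n_2u)$ arithmetic operations.

**Theorem 1.** *There is an absolute constant $c_0$ with the following property. If*
$$\delta\le\max\Big\{\frac19,\ \frac12-\frac{c_0}{\sqrt n}\Big\},\tag{4}$$
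*then every worst-case pattern is a staircase, and*
$$\operatorname{err}(G_1\otimes G_2,s)=1-\Gamma\,W^*(u).\tag{5}$$

**Theorem 2.** *Suppose that $n_1=n_2=n$, that $r_1=r_2$, and that (4) holds. Then, dropping subscripts,*
$$\operatorname{err}(G_1\otimes G_2,s)=1-\Gamma\min_{b}\Big[\varphi(\lfloor u/b\rfloor)\,\varphi(b)+w(\lfloor u/b\rfloor+1)\,\varphi(u\bmod b)\Big],$$
*where $b$ ranges over the integers with $u/n\le b\le n$.*

**Theorem 3.** *Let $p\ge37$ be an odd prime power, and let $q$ be a prime power that is sufficiently large in terms of $p$. Let $G_1,G_2$ come from projective planes of orders $p,q$. Then for some $s$ with $\delta<\frac12+\frac5{2\sqrt n}$,*
$$\operatorname{err}(G_1\otimes G_2,s)>1-\Gamma\,W^*(u).$$
*In particular, no staircase is worst-case for this $s$.*

**Theorem 4.** *For every $s$, some worst-case pattern has $O(\log n_2)$ distinct rows, all of which are intervals in a common ordering of the columns. Consequently, $\operatorname{err}(G,s)$ can be found by checking $(n_1n_2)^{O(\log n)}$ patterns.*

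The table illustrates Theorem 2 for the square of the projective plane of order 3, which has 169 workers.

| $s$ | Upper bound (1) | Upper bound (2) | Exact error | Lower bound (3) |
|---|---|---|---|---|
| 6 | 0.0124 | 0.0069 | $9/4225\approx0.0021$ | none |
| 13 | 0.0275 | 0.0154 | $1/65\approx0.0154$ | 0.0154 |
| 18 | 0.0389 | 0.0219 | $73/4225\approx0.0173$ | none |

At $s=18$ the minimum is attained only at $b=12$, so straggling workers row by row is not optimal. For $s<n$, only $b=n$ is allowed, and the formula reduces to $E_\rho(1/n)E_\rho(s/n)$. For the square of a plane of order $q\to\infty$ and $1\le s=o(n)$, the bounds (1) and (2) thus exceed the true error by factors asymptotic to $2q$ and $q$.

**Remark 1.** The minimization behind Theorem 1 uses only $0<\omega_t\le n_t$, so it also applies to two independent Soft BIBD codes satisfying this condition. Their encoding matrices have i.i.d. rows, and $l_t,\lambda_t$ are the expected load and intersection number. Their error is defined in [1] as $\max_U\mathbb E[\operatorname{err}_U]$. Take $\omega_t=(l_t-\lambda_t)/\lambda_t$ and $\Gamma=\prod_t l_t^2/(k_t\lambda_t)$. For a fixed decoding vector, the expected error is the quadratic (7) below. Hence, under (4), the right side of (5) is an upper bound, which sharpens [1, Theorem 7]. By the law of large numbers for the Gram matrices, it is attained in the limit $k_1,k_2\to\infty$ with the row distributions fixed.

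### A. Decoding Error as a Conductance

Let $K=(J+\omega_1I)\otimes(J+\omega_2I)$, and let $K_U$ be its principal submatrix on $U$. Put $W(U)=\mathbf 1^TK_U^{-1}\mathbf 1$. For $X\in\mathbb R^{n_1}$ and $Y\in\mathbb R^{n_2}$, define
$$F(U,X,Y)=\sum_{(i,j)\in U}(X_i-Y_j)^2+\omega_2\sum_i(1-X_i)^2+\omega_1\sum_jY_j^2,\tag{6}$$
and let $C(U)=\min_{X,Y}F(U,X,Y)$.

This is the effective conductance of a network with one vertex for each row and each column. A source is joined to every row by conductance $\omega_2$, and a sink is joined to every column by conductance $\omega_1$. Each cell of $U$ is a unit conductance between its row and its column.

**Lemma 1.** *For every pattern, $\operatorname{err}_U(G)=1-\Gamma W(U)$ and $W(U)=C(U)/(C(U)+\omega_1\omega_2)$.*

*Proof.* Since $G^TG=\lambda_1\lambda_2K$ and $G^T\mathbf 1=l_1l_2\mathbf 1$,
$$\frac{\|G_U\mathbf v-\mathbf 1\|_2^2}{k_1k_2}=1-\frac{2l_1l_2}{k_1k_2}\mathbf 1^T\mathbf v+\frac{\lambda_1\lambda_2}{k_1k_2}\mathbf v^TK_U\mathbf v .\tag{7}$$
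Minimizing over $\mathbf v$ gives the first identity.

Let $B$ be the $u\times(n_1+n_2)$ incidence matrix of the cells of $U$ with the rows and columns. Let $\Lambda=\operatorname{diag}(\omega_2I_{n_1},\omega_1I_{n_2})$ and $H=I+B\Lambda^{-1}B^T$. Comparing entries gives $K_U=J+\omega_1\omega_2H$. With $\mathbf z=(\mathbf 1-X,Y)$, the matrix inversion lemma gives
$$C(U)=\min_{\mathbf z}\big(\|\mathbf 1-B\mathbf z\|_2^2+\mathbf z^T\Lambda\mathbf z\big)=\mathbf 1^TH^{-1}\mathbf 1 .$$
Hence $K_UH^{-1}\mathbf 1=(C(U)+\omega_1\omega_2)\mathbf 1$, and the second identity follows. ∎

**Lemma 2.** *A staircase, in the order of Definition 1, satisfies*
$$W(U)=\sum_{(i,j)\in U}w_1(i)w_2(j)=\sum_iw_1(i)\varphi_2(\mu_i).$$

*Proof.* Take orthonormal vectors $\mathbf e_0,\mathbf e_1,\dots$, and put $\mathbf a^t_i=\mathbf e_0+\sqrt{\omega_t}\,\mathbf e_i$. The vectors $\mathbf a^1_i\otimes\mathbf a^2_j$ have Gram matrix $K$, and each has inner product 1 with $\mathbf e_0\otimes\mathbf e_0$. So $W(U)$ is the squared length of the projection of $\mathbf e_0\otimes\mathbf e_0$ onto the span of those indexed by $U$.

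Apply Gram–Schmidt to $\mathbf a^t_1,\mathbf a^t_2,\dots$ to obtain $\mathbf b^t_1,\mathbf b^t_2,\dots$. The projection of $\mathbf e_0$ onto the first $i$ vectors has squared length $\mathbf 1^T(J+\omega_tI_i)^{-1}\mathbf 1=\varphi_t(i)$. Therefore $\langle\mathbf e_0,\mathbf b^t_i\rangle^2=w_t(i)$. A staircase is closed under decreasing either coordinate, so the vectors $\mathbf b^1_i\otimes\mathbf b^2_j$ with $(i,j)\in U$ form an orthonormal basis of the span. ∎

By Lemma 1, the worst-case patterns are those that minimize $C(U)$. The original max–min problem has thus become a joint minimization: *a worst-case pattern and its potentials $X,Y$ minimize $F$ over all patterns and all potentials.*

For a given $U$, the minimizing potentials are unique. They lie in $[0,1]$, because clipping to this interval does not increase $F$. Let $M_i=\{j:(i,j)\in U\}$ and $N_j=\{i:(i,j)\in U\}$. Differentiating (6) gives Kirchhoff's equations
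$$f_i:=\omega_2(1-X_i)=\sum_{j\in M_i}(X_i-Y_j),\qquad g_j:=\omega_1Y_j=\sum_{i\in N_j}(X_i-Y_j).\tag{8}$$
The currents $f_i,g_j$ are nonnegative. Their common total $T=\sum_if_i=\sum_jg_j$ is positive, since $U$ is nonempty. Transposing the grid preserves the problem if we exchange $\omega_1,\omega_2$ and replace $(X,Y)$ by $(\mathbf 1-Y,\mathbf 1-X)$.

### B. Structure of Worst-Case Patterns

**Lemma 3.** *Let $U$ be worst-case, and let $\theta=\max_{(i,j)\in U}|X_i-Y_j|$. Then $U$ is the band*
$$U=\{(i,j):|X_i-Y_j|\le\theta\}.$$
*If $U$ is not a staircase, then $\Delta:=\max_jY_j-\min_iX_i>\theta$.*

*Proof.* We have $\theta>0$ because $T>0$. Suppose that a cell outside $U$ has $|X_i-Y_j|\le\theta$, and exchange it for a cell attaining $\theta$. This does not increase $F$, so the same potentials satisfy (8) for the new pattern. But the row or the column of the removed cell avoids the added cell, and its sum in (8) has changed by $\pm\theta$. This is a contradiction.

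If $\Delta\le\theta$, then $U=\{(i,j):X_i-Y_j\le\theta\}$. Sorting $X$ increasingly and $Y$ decreasingly makes this a staircase. ∎

For the rest of this subsection and the next, suppose that $U$ is worst-case and is not a staircase. Call a row or column *active* if it meets $U$. Let there be $a$ active rows and $b$ active columns. Choose $i^*$ minimizing $X_i$ and $j^*$ maximizing $Y_j$. Both are active, since they carry the largest currents. Normalize by
$$\xi_i=\frac{X_i-X_{i^*}}\Delta,\qquad\zeta_j=\frac{Y_j-X_{i^*}}\Delta,\qquad\kappa=\frac T{ab\Delta}>0 .$$
Because $\theta<\Delta$, active rows and columns satisfy
$$0\le\xi_i\le2,\qquad-1\le\zeta_j\le1.\tag{9}$$
A bar denotes an average over the active rows or columns. For a vector $z$ and a set $S$ of rows, write $\operatorname{var}_z(S)=\min_y\sum_{i\in S}(z_i-y)^2$.

The next lemma follows from the fact that rewiring column $j^*$ cannot decrease $F$.

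**Lemma 4.** *Let $N=N_{j^*}$ and $e=|N|$. Let $\beta$ be the fraction of active columns with $|N_j|\ge e$. Then:*

*(a) $\sum_{i\in N}\xi_i\ge e+a\kappa$, and hence $\bar\xi\ge e/a+\kappa$;*

*(b) $\bar\xi\ge\beta(1+\kappa)$;*

*(c) $\operatorname{var}_\xi(N)\le\operatorname{var}_\xi(S)$ for every set $S$ of $e$ active rows.*

*Proof.* For (a), equation (8) gives $\sum_{i\in N}(\xi_i-1)=g_{j^*}/\Delta\ge T/(b\Delta)=a\kappa$.

For (b), let $m(S)$ be the mean of $X$ over $S$. By (8), the contribution of an active column $j$ to $F$ is
$$c_j:=\omega_1Y_j^2+\sum_{i\in N_j}(X_i-Y_j)^2=\sum_{i\in N_j}(X_i-Y_j)X_i=g_j\,m(N_j)+\operatorname{var}_X(N_j).$$
Since $f_i$ decreases with $X_i$, Chebyshev's sum inequality gives $\sum_jc_j=\sum_if_iX_i\le T\bar X$. Thus
$$\sum_j(c_j-g_j\bar X)\le0.\tag{10}$$

If $|N_j|\ge e$, then $c_j\ge c_{j^*}$. Otherwise we could decrease $F$ by giving column $j^*$ the potential $Y_j$ and any $e$ rows of $N_j$. For such a column, (a) yields
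$$c_j-g_j\bar X\ge g_{j^*}\big(m(N)-\bar X\big)\ge g_{j^*}\Delta(1+\kappa-\bar\xi).$$
Every other active column satisfies
$$c_j-g_j\bar X\ge g_j(X_{i^*}-\bar X)\ge-g_{j^*}\Delta\bar\xi .$$
Substituting in (10) gives $\beta(1+\kappa-\bar\xi)-(1-\beta)\bar\xi\le0$, which is (b).

For (c), the least contribution of a column joined to a set $S$ of $e$ rows is
$$\min_y\Big[\omega_1y^2+\sum_{i\in S}(X_i-y)^2\Big]=\operatorname{var}_X(S)+\frac{\omega_1e}{\omega_1+e}\,m(S)^2 .$$
The choice $S=N$ minimizes this expression. Every active row has $X_i\le Y_{j^*}+\theta$, so by Lemma 3, $N$ consists of the $e$ active rows of largest potential. Hence $m(N)\ge m(S)\ge0$, and (c) follows. ∎

When $\delta>1/9$, we also need to know that a worst-case pattern is close to a union of parallel lines. The following lemma is a two-variable statement in the spirit of the Friedgut–Kalai–Naor theorem [12]. It is proved in Appendix A.

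**Lemma 5.** *Let $1/9\le\delta\le1/2$, and let $U$ be any worst-case pattern. After possibly transposing the grid, the set $A=\{i:|M_i|>n_2/2\}$ satisfies*
$$|U\,\triangle\,(A\times[n_2])|\le164\,n_1n_2/n .$$

### C. Error below the Threshold

**Proof of Theorem 1.** By Lemmas 1 and 2, it suffices to rule out a worst-case pattern $U$ that is not a staircase.

**Case 1: $\delta\le1/9$.** Transposition exchanges $\xi$ with $1-\zeta$, so we may assume $\bar\xi\le1-\bar\zeta$. At most $\delta ab$ cells of the active $a\times b$ rectangle lie outside $U$. Sum $\xi_i-\zeta_j$ over this rectangle. The cells of $U$ contribute $T/\Delta$, and each other cell contributes at most 3. Therefore
$$2\bar\xi-1\le\bar\xi-\bar\zeta\le\kappa+3\delta,$$
so $\bar\xi\le2/3+\kappa/2$. Parts (a) and (b) of Lemma 4 now give $e/a<2/3$ and $\beta<2/3$. So more than a third of the active columns each miss more than a third of the active rows. This forces $\delta>1/9$, a contradiction.

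**Case 2: $1/9<\delta\le1/2-c_0/\sqrt n$.** Put $\eta=1/n$ and $\varepsilon=1/2-\delta\ge c_0\sqrt\eta$. All implied constants below are absolute and independent of $c_0$. Taking $c_0$ large therefore makes each $O(\sqrt\eta)$ term as small a multiple of $\varepsilon$ as we need.

Orient the grid and choose $A$ as in Lemma 5. Then
$$a_0:=|A|=\big(\tfrac12+\varepsilon+O(\eta)\big)n_1>n_1/2,\qquad b>n_2/2 .$$
Let $x\ge0$ be the mean of $\xi$ over $A$. We will show that the rows of $A$ have almost the lowest potential. Since they are a majority, this will let us contradict Lemma 4(c).

*Step 1: The potentials are concentrated.* By (8) and (9), for $i\in A$ and active $j$,
$$\frac{f_i}\Delta=b(\xi_i-\bar\zeta)+O(n_2-|M_i|),\qquad\frac{g_j}\Delta=a_0(x-\zeta_j)+O(|N_j\triangle A|).\tag{11}$$
If $i,i'\in A$ and $\xi_i\ge\xi_{i'}$, then $f_i\le f_{i'}$. Thus (11) gives
$$b|\xi_i-\xi_{i'}|=O(2n_2-|M_i|-|M_{i'}|).$$
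Likewise, $g_j$ increases with $\zeta_j$, so $a_0|\zeta_j-\zeta_{j'}|=O(|N_j\triangle A|+|N_{j'}\triangle A|)$. Averaging over pairs and applying Lemma 5, we get
$$\sum_{i\in A}|\xi_i-x|=O(\eta n_1),\qquad\sum_{j\text{ active}}|\zeta_j-\bar\zeta|=O(\eta n_2).\tag{12}$$

*Step 2: $x=O(\sqrt\eta)$.* Let $\tau=|M_{i^*}|/b\le1$, and let $\nu\ge0$ be the mean of $f_i/(b\Delta)$ over $A$. By (11), $\nu=x-\bar\zeta+O(\eta)$. Row $i^*$ carries the largest current and has $\xi_{i^*}=0$. So (8) and (12) give
$$\nu\le\frac{f_{i^*}}{b\Delta}=-\tau\bar\zeta+O(\eta)=\tau(\nu-x)+O(\eta).$$
Hence $\tau x=O(\eta)$, which settles the case $\tau\ge1/2$.

Suppose that $\tau<1/2$. For $i\in A$, we have $|M_{i^*}|/|M_i|\le2\tau<1$. Give row $i^*$ the potential $X_i$, and join it to the $|M_{i^*}|$ columns of $M_i$ whose potentials are nearest to $X_i$. This cannot decrease $F$, so
$$f_{i^*}\Delta\,\xi_i\le\omega_2\big[(1-X_{i^*})^2-(1-X_i)^2\big]\le2\tau\sum_{j\in M_i}(X_i-Y_j)^2 .$$
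On the other hand, (8) and (9) give
$$\sum_{(i,j)\in U}(X_i-Y_j)^2=\sum_if_iX_i-\sum_jg_jY_j\le3\Delta T\le3\Delta n_1f_{i^*}.$$
Summing over $i\in A$ yields $a_0x\le6\tau n_1$, so $x\le12\tau$. Therefore $x^2\le12\tau x=O(\eta)$.

*Step 3: The composition of $N$.* By (9) and Step 2,
$$\bar\xi\le x+2(1-a_0/n_1)\le1-\varepsilon .$$
By Lemma 4(b), at least $\varepsilon b$ active columns have $|N_j|<e$. By Lemma 5, one of them has $|N_j\triangle A|=O(\eta n_1/\varepsilon)$. It follows that
$$e\ge a_0-O(\sqrt\eta\,n_1)\ge n_1/3 .$$
Let $e_0=|N\cap A|$, $e_1=|N\setminus A|$ and $m=\lceil\varepsilon n_1\rceil$. Since $e_1\le n_1-a_0$, both $a_0-e_1$ and $e_0=e-e_1$ are at least $(2\varepsilon-O(\sqrt\eta))n_1$. Lemma 4(a) also gives $e_0+e_1\le a_0x+2e_1$. Consequently,
$$e_1+m\le a_0,\qquad m\le e_0\le e_1+m/2.\tag{13}$$

*Step 4: A set of smaller variance.* Form $S$ from any $e_1+m$ rows of $A$ and a uniformly random set of $e_0-m$ rows of $N\setminus A$. This is possible by (13), and $|S|=e$. Each row of $N\setminus A$ is kept with probability $\sigma=(e_0-m)/e_1$, and $1-\sigma\ge m/(2e_1)$.

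Put $z_i=0$ on $A$, and $z_i=\xi_i-x$ on the other active rows. By (9) and (12), $\operatorname{var}_z$ and $\operatorname{var}_\xi$ differ by $O(\eta n_1)$ on every set of active rows.

Let $Z=\sum_{i\in N}z_i$ and $Q=\sum_{i\in N}z_i^2$. Lemma 4(a) gives $Z\ge e-n_1x\ge e/2$, and Cauchy–Schwarz gives $Q\ge Z^2/e_1$. Now
$$\begin{aligned}
\operatorname{var}_z(N)-\mathbb E\operatorname{var}_z(S)
&\overset{(a)}\ge\Big(Q-\frac{Z^2}e\Big)-\Big(\sigma Q-\frac{\sigma^2Z^2}e\Big)\\
&\ge(1-\sigma)Z^2\Big(\frac1{e_1}-\frac{1+\sigma}e\Big)
=(1-\sigma)\frac{Z^2m}{e_1e}\\
&\ge\frac{m^2e}{8e_1^2}\overset{(b)}\ge\frac{c_0^2}8\,\eta n_1 .
\end{aligned}$$
Here $(a)$ is Jensen's inequality, and $(b)$ uses $e_1\le e\le n_1$ and $m\ge c_0\sqrt\eta\,n_1$. For large $c_0$, some $S$ therefore has $\operatorname{var}_\xi(S)<\operatorname{var}_\xi(N)$. This contradicts Lemma 4(c). ∎

### D. Error for Factors with Equal Parameters

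When $\omega_1=\omega_2$, call $w(i)w(j)$ the *weight* of the cell $(i,j)$. The sequence $w$ is strictly decreasing, and $w(i+1)/w(i)$ is strictly increasing. Hence
$$w(i+1)w(j-1)<w(i)w(j)\qquad\text{if }i+1<j.\tag{14}$$
In this subsection all staircases are in the order of Definition 1. The following lemma is proved in Appendix B.

**Lemma 6.** *Let $D\ge n/2$. Among staircases of a given size inside the box $[D]\times\{D+1,\dots,n\}$, the one filled column by column has the least weight.*

**Proof of Theorem 2.** By Theorem 1, a worst-case pattern $U$ is a staircase of least weight. Let $[D]\times[D]$ be the largest square it contains. If $\delta\le1/9$, then $(n-D)^2\le s$ gives $D\ge2n/3$. Otherwise, Lemma 5 shows that more than $n/2$ parallel lines each contain more than $n/2$ cells. In both cases $D\ge n/2$.

By Lemma 6 and its transpose, we may assume that $U$ has the following form. To the right of the square there are $t$ columns of length $D$, followed by one of length $y<D$. Below the square there are $h$ rows of length $D$, followed by one of length $x<D$. By symmetry, assume $t\le h$.

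If $t\ge2$, move $(D,D+i)$ to $(D+i-1,D+1)$ for $i=2,\dots,t$. This gives a staircase of smaller weight by (14). Hence $t\le1$.

Thus $U$ is a $(D+h)\times D$ rectangle with up to three extra lines. They are the last row if $x>0$, the last column if $y>0$, and column $D+1$ if $t=1$.

Suppose that two extra lines are present. If $t=1$ and $y=D-1>0$, moving $(D-1,D+2)$ to $(D+1,D+1)$ gives a lighter staircase. In every other case, transferring one cell between the two lines gives a staircase in either direction. Since $w$ is strictly decreasing, the two changes in weight have a negative sum. One of the transfers therefore reduces the weight, a contradiction.

So $U$ is a rectangle with at most one partial line, which we may take to be a row. If the rectangle has width $b$, Lemma 2 gives the expression in the theorem. Such a pattern fits in the grid exactly when $u/n\le b\le n$. ∎

### E. Error beyond the Threshold

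Suppose that the surviving rows are a minority. The adversary can then detach one column from them and attach it to all the other rows. This accommodates extra non-stragglers at little cost in conductance.

**Proof of Theorem 3.** Here $n_1=p^2+p+1$, $n_2=q^2+q+1$, $\omega_1=p$ and $\omega_2=q$. Fix $p$ and let $q\to\infty$. Put $a=(n_1-5p)/2$, which is an integer, and $u=an_2+5p$. Then
$$\delta<1-\frac a{n_1}<\frac12+\frac5{2\sqrt{n_1}} .$$
Let $U_0=[a]\times[n_2]$ and $W_0=W(U_0)=\varphi_1(a)\varphi_2(n_2)$. Consider
$$U=\big([a]\times[n_2-1]\big)\ \cup\ \big(\{a+1,\dots,n_1\}\times\{n_2\}\big),$$
which has $u$ cells. The optimal potentials for $U_0$ have $X_i=1$ for $i>a$. Resetting $Y_{n_2}=1$ shows that $C(U)\le C(U_0)+\omega_1$. By Lemma 1, $W$ is an increasing concave function of $C$ with derivative $(1-W)^2/(\omega_1\omega_2)$. Since $a+p=(p-1)^2/2$,
$$q\big(W(U)-W_0\big)\le(1-W_0)^2\longrightarrow\frac{4p^2}{(p-1)^4}.\tag{15}$$

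Now take any staircase $U'$ with $u$ cells. From $an_2\le u\le(a-1)n_2+n_1\mu_a$, we get $\mu_a\ge n_2/n_1$. Thus for $i\le a$,
$$\varphi_2(n_2)-\varphi_2(\mu_i)=\frac{q(n_2-\mu_i)}{(n_2+q)(\mu_i+q)}\le\frac{qn_1(n_2-\mu_i)}{n_2^2}.$$
Let $m=\sum_{i\le a}(n_2-\mu_i)$, so that the remaining rows contain $5p+m$ cells. We have $w_1(n_1)\le w_1(i)\le1$, and $\varphi_2$ is subadditive. Lemma 2 therefore gives
$$q\big(W(U')-W_0\big)\ge q\,w_1(n_1)\,\varphi_2(5p+m)-\frac{q^2n_1m}{n_2^2}.$$
The right side is concave in $m\in[0,n_1n_2]$, so its minimum is at an endpoint. At $m=n_1n_2$ it tends to infinity. At $m=0$ it tends to
$$5p\,w_1(n_1)>\frac{5p^2}{(p+1)^4}.$$
For $p\ge37$ we have $\big(\frac{p+1}{p-1}\big)^4<\frac54$, so this exceeds the limit in (15). Hence $W(U)<W^*(u)$ for all large $q$. ∎

The last proof uses the pigeonhole exchange of Eisenbrand and Shmonin [13].

**Proof of Theorem 4.** Fix the column potentials $Y$ of a worst-case pattern. After minimizing over $X$, the contribution of row $i$ to $F$ depends only on its *type* $M_i$. Among the worst-case patterns with column potentials $Y$, choose one that maximizes the sum of the squared multiplicities of the types. By Lemma 3, each type is an interval when the columns are sorted by $Y$.

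Suppose that $t$ types occur and that $\binom t{\lfloor t/2\rfloor}>tn_2+1$. Then two different families of $\lfloor t/2\rfloor$ types have the same total length. Discard their common members. We may replace one row of each type in either family by one row of each type in the other, without changing $u$.

These two exchanges change $F$ by opposite amounts, so both preserve optimality. One of them increases the sum of squared multiplicities, a contradiction. Hence $t=O(\log n_2)$.

Orient the grid so that $n_2=n$. Listing the $t$ intervals and their multiplicities gives $(n_1n_2)^{O(\log n)}$ candidates. ∎

## IV. Conclusion

We determined the worst-case error of a product of two BIBD gradient codes for straggler fractions up to $\max\{1/9,\ 1/2-c_0/\sqrt n\}$. The worst patterns in this range are staircases, and this can fail at a fraction of $1/2+O(1/\sqrt n)$.

We have not estimated $c_0$, and we do not know whether $\delta\le1/2$ suffices for factors of every size. Our counterexample uses factors of very different sizes, so the closed form for equal factors may hold in a larger range. The method does not cover products of three or more factors.

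## References

[1] A. Sakorikar and L. Wang, "Soft BIBD and product gradient codes," arXiv:2105.05231.

[2] R. Tandon, Q. Lei, A. G. Dimakis, and N. Karampatziakis, "Gradient coding: Avoiding stragglers in distributed learning," *Proc. ICML*, 2017.

[3] N. Raviv, I. Tamo, R. Tandon, and A. G. Dimakis, "Gradient coding from cyclic MDS codes and expander graphs," arXiv:1707.03858.

[4] Z. Charles, D. Papailiopoulos, and J. Ellenberg, "Approximate gradient coding via sparse random graphs," arXiv:1711.06771.

[5] S. Kadhe, O. O. Koyluoglu, and K. Ramchandran, "Gradient coding based on block designs for mitigating adversarial stragglers," arXiv:1904.13373.

[6] Y. Jiang, W. Zhang, and L. Wang, "Probabilistic gradient coding via structure-preserving sparsification," arXiv:2604.10374.

[7] S. Munim and A. Ramamoorthy, "Communication-efficient approximate gradient coding," arXiv:2603.22514.

[8] N. Charalambides and A. Mazumdar, "Approximate distributed coded computing: Polynomial codes and randomized sketching," arXiv:2605.16744.

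[9] T. Tjur, "Block designs and electrical networks," *Ann. Statist.*, vol. 19, pp. 1010–1027, 1991.

[10] R. Ahlswede and G. O. H. Katona, "Graphs with maximal number of adjacent pairs of edges," *Acta Math. Acad. Sci. Hungar.*, vol. 32, 1978.

[11] A. Bhattacharya, S. Friedland, and U. N. Peled, "On the first eigenvalue of bipartite graphs," arXiv:0809.1615.

[12] E. Friedgut, G. Kalai, and A. Naor, "Boolean functions whose Fourier transform is concentrated on the first two levels," *Adv. Appl. Math.*, vol. 29, 2002.

[13] F. Eisenbrand and G. Shmonin, "Carathéodory bounds for integer cones," *Oper. Res. Lett.*, vol. 34, 2006.

[14] G. F. Clements and B. Lindström, "A generalization of a combinatorial theorem of Macaulay," *J. Combin. Theory*, vol. 7, 1969.

## Appendix A: Proof of Lemma 5

Let $h$ be the indicator of $U$, and let $\alpha=1-\delta$. Let $p_i$ and $q_j$ be the means of $h$ on row $i$ and column $j$. Under the uniform measure on the grid, there is an orthogonal decomposition
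$$h=\alpha+h_1+h_2+h_3,\qquad h_1=p_i-\alpha,\qquad h_2=q_j-\alpha,$$
where $h_3$ has zero row and column sums. Put $V_t=\mathbb E h_t^2$, so that $V_1+V_2+V_3=\alpha\delta$.

The four components lie in eigenspaces of $K$. Their eigenvalues are $\Gamma n_1n_2$ times $1$, $\rho_1$, $\rho_2$ and $\rho_1\rho_2$, respectively. Cauchy–Schwarz gives $W(U)\ge u^2/(h^TKh)$. Suppose that $\rho_1\ge\rho_2$. Since $\rho_2\le1/2$,
$$\frac1{\Gamma W(U)}\le1+\frac{\rho_1V_1+\rho_2V_2+\rho_1\rho_2V_3}{\alpha^2}\le1+\rho_1\Big(\frac1\alpha-1-\frac{V_3}{2\alpha^2}\Big).\tag{16}$$
This holds for every $\delta$, and dropping the term in $V_3$ proves (2). By Lemma 2, a union of $\alpha'n_1$ full rows has
$$\frac1{\Gamma W}=1+\rho_1\Big(\frac1{\alpha'}-1\Big),$$
which gives the equality case stated after (2).

Take $\alpha'=\lceil\alpha n_1\rceil/n_1$. Deleting cells cannot increase $W$, so a worst-case $U$ has $W(U)$ no larger than that of this union of rows. Comparison with (16) gives
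$$V_3\le2\alpha^2\Big(\frac1\alpha-\frac1{\alpha'}\Big)\le\frac2n .$$

Let $L=h-h_3=p_i+q_j-\alpha$, which takes values in $[-1,2]$. Let $\Pi$ be the orthogonal projection onto arrays with zero row and column sums. Since $h^2=h$, we have $L^2=h-h_3(h+L)$, and so
$$2h_1h_2=\Pi(L^2)=\Pi\big(h_3(1-h-L)\big).$$
As $|1-h-L|\le2$, taking norms gives $V_1V_2\le V_3$.

The lemma is trivial for $n\le164$. Otherwise $V_1+V_2\ge8/81-2/n\ge1/20$. After possibly transposing, we have $V_1\ge1/40$, and hence $V_2\le40V_3$. Finally,
$$\frac{|U\triangle(A\times[n_2])|}{n_1n_2}=\mathbb E\min\{p_i,1-p_i\}\le2\,\mathbb E\,p_i(1-p_i)=2(V_2+V_3)\le\frac{164}n .\qquad∎$$

## Appendix B: Proof of Lemma 6

We use a two-dimensional shadow count of Clements–Lindström type [14]. Let $R$ be a staircase in the box, and let $L$ be the column-filled staircase of the same size. Temporarily number the columns of the box from 1; there are at most $D$ of them. Let $d_R(v)$ and $d_L(v)$ count the cells on the diagonal $i+j-1=v$.

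We claim that if $d_R(v)<d_L(v)$, then $d_R(v')\le d_L(v')$ for all $v'>v$.

Under this hypothesis, $R$ misses a cell of the positive quadrant on diagonal $v$, and hence on every later diagonal. For $m\ge v$, choose a missing cell on diagonal $m+1$. Map the cells of $R$ on that diagonal to $(i-1,j)$ if they lie to its left, and to $(i,j-1)$ if they lie to its right. This injection shows that $d_R(m+1)\le d_R(m)$.

If also $m\ge D$, each cell of $R$ on diagonal $m+1$ has both predecessors in $R$. Then $d_R(m+1)\le\max\{d_R(m)-1,0\}$. Let $c$ be the number of integers $m\in[v,v'-1]$ with $m\ge D$. We have shown that
$$d_R(v')\le\max\{d_R(v)-c,\ 0\}.$$

In $L$, the full columns end on distinct diagonals numbered at least $D$, and there is at most one partial column. Hence $d_L(v')\ge d_L(v)-c-1$. The claim follows.

Since $|R|=|L|$, the claim implies that $R$ has at least as many cells as $L$ on every initial segment of diagonals. Matching cells in diagonal order gives a bijection $(i,j)\mapsto(i',j')$ from $R\setminus L$ to $L\setminus R$ with $i'+j'\ge i+j$. Because $L$ is column-filled, we also have $j'\le j$.

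Return to the original column numbers. Each of these moves is a sequence of steps $(i,j)\to(i+1,j-1)$ and $(i,j)\to(i+1,j)$ inside the box, where $i\le D<j$. By (14) and the monotonicity of $w$, no step increases the weight. ∎
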